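# A SHORT PROOF OF THE EQUIVALENCE OF LINEAR COMPLEMENTARITY PROBLEMS AND LINEAR PROGRAMS FOR COERCIVE Z-OPERATORS IN VECTOR LATTICE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a real Hilbert space which is a vector lattice with closed positive cone. Let $M:X\to X^*$ be a continuous coercive linear operator, not necessarily symmetric, satisfying Condition Z. Let $p,q\in X^*$ with $p$ strictly positive. Cryer and Dempster proved that the associated linear program, least element problem, variational inequality, and linear complementarity problem share one solution and have no others. We give a short proof which assumes only the projection theorem and the Riesz representation theorem. The solution is obtained by projecting one explicit point onto one explicit convex subset of $X\times X$.

AMS Subject Classifications: 90C33, 49J40, 90C05.

Key Words: Linear complementarity problem; linear program; least element; nearest point; vector lattice.

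## SIGNIFICANCE AND EXPLANATION

The Cryer–Dempster theorem allows certain free boundary problems to be treated as linear programs. The substantial part of its proof is the existence of a solution. For a symmetric coercive operator, the solution is simply a nearest point in a convex set. Without symmetry, it is customarily constructed by a fixed point iteration.

We show that the solution of a nonsymmetric coercive problem is also a nearest point, once the unknown has been doubled. Two substitutions in the inequality characterizing the nearest point verify this.

## 1. Introduction

A real $n\times n$ matrix $M$ and a vector $q$ determine the polyhedron $x\ge0$, $Mx+q\ge0$. The linear complementarity problem asks for a point of this polyhedron at which $x^T(Mx+q)$ vanishes. A linear program asks for a point at which a given linear function $p^Tx$ is smallest.

Mangasarian [1976] found classes of matrices for which the first problem can be solved by means of the second. The related theory of polyhedra with a least element is due to Cottle and Veinott [1972]. Cryer and Dempster [1978, Theorem 5.3] established the equivalence in vector lattice Hilbert spaces, for strictly positive $p$ and coercive operators satisfying Condition Z. Nonlinear versions in Banach lattices were given by Riddell [1981] and Schaible and Yao [1995]. An order-theoretic treatment was given by Borwein and Dempster [1989].

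Cryer and Dempster take the existence of a solution from the theorem of Stampacchia [1964] on variational inequalities. The shortest earlier proof of that theorem known to us uses the contraction principle (Lions and Stampacchia [1967], Brezis [2011, Theorem 5.6]). Ghoussoub [2007] gave a proof by convex duality.

We prove the Cryer–Dempster theorem under its original hypotheses, without Stampacchia's theorem, a fixed point theorem, or a duality theorem for convex programs. Our contribution is the existence proof, Theorem 4.1. It writes the conic case of Ghoussoub's minimum principle as a nearest point problem and settles that problem directly. The order-theoretic step, Theorem 5.1, is a known argument, which we give in full.

Section 2 fixes the hypotheses. Section 3 treats the linear program (LP) and the least element problem (LE). Section 4 states the linear complementarity problem (LC) and the variational inequality (VI), and solves them. Section 5 completes the proof, and section 6 illustrates the construction.

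## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, and $\langle x,f\rangle$ is the value of $f\in X^*$ at $x\in X$. We suppose that $X$ is a vector lattice whose positive cone $P=\{x:x\ge0\}$ is closed. No other relation between the norm and the order is required. We put

$$P^*=\{f\in X^*:\langle x,f\rangle\ge0\text{ for all }x\in P\}.$$

The data are $p,q\in X^*$ and a continuous linear operator $M:X\to X^*$, with bilinear form $a(x,z)=\langle z,Mx\rangle$. We call $p$ *strictly positive* if $\langle x,p\rangle>0$ for every nonzero $x\in P$. We call $a$ *coercive* if there is $c>0$ with $a(x,x)\ge c\|x\|^2$ for all $x$. The remaining hypothesis generalizes the sign pattern of a Z-matrix.

**Condition Z.** $a(x,z)\le0$ whenever $x,z\in P$ and $\inf(x,z)=0$.

We quote two facts about a real Hilbert space $H$ (Brezis [2011, Theorems 5.5 and 5.2]).

*Riesz representation theorem.* Each continuous linear functional on $H$ is the inner product with a unique element of $H$.

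Whenever we use this to identify a space with its dual, $\langle\cdot,\cdot\rangle$ becomes the inner product. The cone $P^*$ is then a subset of $X$, in general different from $P$. The symbols $\le$ and $\inf$, applied to vectors, always refer to $P$.

*Projection theorem.* If $C\subset H$ is nonempty, closed, and convex, and $b\in H$, then $C$ has a unique point $n$ nearest to $b$, and

$$\langle n-b,\;y-n\rangle\ge0\qquad\text{for all }y\in C. \tag{2.1}$$

We also use the familiar consequence

$$\langle v,h\rangle\ge0\ \text{ for all }h\in P^*\quad\Longrightarrow\quad v\in P. \tag{2.2}$$

To check it, identify $X^*$ with $X$, let $n$ be the point of $P$ nearest to $v$, and put $h=n-v$. In (2.1), the choices $y\in n+P$ give $h\in P^*$, and $y=0$ gives $\langle n,h\rangle\le0$. Hence $\langle h,h\rangle=\langle n,h\rangle-\langle v,h\rangle\le0$, and $v=n$.

## 3. The linear program and the least element problem

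Both problems concern the feasible set

$$F=\{x\in P: Mx+q\in P^*\}.$$

**(LP)** Find $x\in F$ such that $\langle x,p\rangle\le\langle w,p\rangle$ for all $w\in F$.

**(LE)** Find $x\in F$ such that $x\le w$ for all $w\in F$.

**Theorem 3.1**

*If $p$ is strictly positive and $u$ solves LE, then $u$ is the unique solution of both LP and LE.*

**Proof:** Let $w\in F$, $w\ne u$. Then $w-u$ is a nonzero element of $P$, so $\langle w,p\rangle>\langle u,p\rangle$. Thus $u$ solves LP and $w$ does not. Nor does $w$ solve LE, since $w\le u$ would force $w=u$. $\square$

## 4. The linear complementarity problem, the variational inequality, and a nearest point problem

The other two problems are:

**(LC)** Find $x\in F$ such that $\langle x,Mx+q\rangle=0$.

**(VI)** Find $x\in P$ such that $\langle y-x,Mx+q\rangle\ge0$ for all $y\in P$.

A solution $x$ of LC solves VI, because for $y\in P$

$$\langle y-x,Mx+q\rangle=\langle y,Mx+q\rangle\ge0. \tag{4.1}$$

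**Theorem 4.1**

*If $a$ is coercive, then LC has a solution.*

**Proof:** Give $X$ the inner product $\frac12[a(x,z)+a(z,x)]$. Its norm $|x|=a(x,x)^{1/2}$ is equivalent to the original one, so $X$ remains complete and $X^*$ and LC are unchanged. Identify $X^*$ with $X$ by means of this inner product. Then $\langle x,Mx\rangle=|x|^2$, so $K=M-I$ satisfies

$$\langle x,Kx\rangle=0\qquad\text{for all }x\in X. \tag{4.2}$$

The set

$$C=\{(x,z)\in X\times X:\ x\in P,\ \ z+Kx+q\in P^*\}$$

is closed and convex, and contains $(0,-q)$. Let $(u,v)$ be the point of $C$ nearest to $(-q,0)$ in the Hilbert space $X\times X$. By (2.1),

$$\langle u+q,\;x-u\rangle+\langle v,\;z-v\rangle\ge0\qquad\text{for all }(x,z)\in C. \tag{4.3}$$

First take $(x,z)=(u,v+h)$ with $h\in P^*$. This gives $\langle v,h\rangle\ge0$, so $v\in P$ by (2.2).

We may therefore take $(x,z)=(v,-Kv-q)$. Using (4.2) for $v$ and then for $u$, we obtain

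$$
\begin{aligned}
0&\le\langle u+q,\;v-u\rangle-\langle v,\;v+q\rangle\\
&=-|u-v|^2-\langle u,\;v+Ku+q\rangle .
\end{aligned}
$$

The last inner product is nonnegative because $(u,v)\in C$. Hence it vanishes, and $v=u$. Since now $v+Ku+q=Mu+q$, the point $u$ solves LC. $\square$

The proof has several antecedents. Dorn [1961] treated positive definite nonsymmetric matrices by showing that a self-dual quadratic program has value zero. The use of the symmetric part of $a$ as an inner product is classical; see, for example, Ramaswamy [1980]. Simons and Zălinescu [2004], in their work on maximal monotone operators, minimize over a product space and use the optimality condition to force a nonnegative quadratic expression to vanish.

The closest work is Ghoussoub [2007, Theorem 4.1 and Corollary 4.7], which builds on ideas of Brezis, Ekeland, and Auchmuty. In the present setting his principle minimizes $\varphi(x)+\varphi^*(-Kx)$. Here $\varphi$ equals $\frac12|x|^2+\langle x,q\rangle$ on $P$ and $+\infty$ elsewhere, and $\varphi^*$ is its convex conjugate. Up to a factor and an additive constant, this functional results from eliminating $z$ in our nearest point problem. Ghoussoub shows that its minimum is zero through a dual problem and the subdifferentiability of a value function. The two substitutions in (4.3) replace that theory.

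## 5. The relationship between the four problems

The lattice structure enters only in the next proof. It is a condensed form of the truncation argument of Stampacchia [1969, p. 151], as adapted by Cryer and Dempster [1978, Theorem 5.1].

**Theorem 5.1**

*Suppose that $a$ is coercive and that Condition Z holds. Then every solution of VI solves LE.*

**Proof:** Let $x$ solve VI. The choices $y\in x+P$ show that $x\in F$. Given $w\in F$, put

$$m=\inf(x,w),\qquad d=x-m,\qquad e=w-m.$$

All three lie in $P$, and $\inf(e,d)=0$ because translation preserves the order. Since $d=x-w+e$,

$$a(d,d)=\langle d,Mx+q\rangle-\langle d,Mw+q\rangle+a(e,d).$$

Now $\langle d,Mx+q\rangle\le0$ by VI with $y=m$. Also $\langle d,Mw+q\rangle\ge0$ because $w\in F$, and $a(e,d)\le0$ by Condition Z. Coercivity gives $d=0$, so $x=m\le w$. $\square$

**Theorem 5.2** (Cryer and Dempster)

*In the setting of section 2, suppose that $a$ is coercive, that Condition Z holds, and that $p$ is strictly positive. Then each of LP, LE, VI, and LC has exactly one solution, and the four solutions coincide.*

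**Proof:** By Theorem 4.1, LC has a solution $u$. By (4.1) and Theorem 5.1,

$$u\in\{\text{solutions of LC}\}\subset\{\text{solutions of VI}\}\subset\{\text{solutions of LE}\}.$$

By Theorem 3.1, the solution sets of LE and LP both equal $\{u\}$. $\square$

We can now say precisely what has been simplified. The shortest earlier complete route known to us combines Theorems 3.1 and 5.1 with the contraction proof of existence. That proof also starts from the Riesz and projection theorems. It then has three further steps:

(i) the projection $\Pi$ onto $P$ is shown to be nonexpansive;

(ii) a step length $\rho$ is chosen from $c$ and $\|M\|$, and $x\mapsto\Pi(x-\rho(Mx+q))$ is shown to be a contraction;

(iii) Banach's fixed point theorem produces the solution as the limit of an infinite sequence of projections.

In place of these, we use a change of inner product, the elementary fact (2.2), and one algebraic identity. There is no parameter to choose, no Lipschitz estimate, and no passage to a limit beyond the projection theorem itself.

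The original proof also passes through the closure of $F$ under infima (Condition S), which it obtains from a second application of Stampacchia's theorem. That step is not needed here. Neither are separate proofs that VI has at most one solution and that VI implies LC.

## 6. A two-dimensional problem

This example, which is not part of the proof, shows the effect of doubling the unknown. Let $X=\mathbb R^2$ with the componentwise order, and let

$$M=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}-4\\1\end{pmatrix}.$$

Then $|x|^2=a(x,x)=x_1^2-x_1x_2+x_2^2$, so $a$ is coercive, and Condition Z holds. The feasible set is $\{x_2\ge0,\ x_1\ge x_2+4\}$, with least element $u=(4,0)$.

The method for symmetric operators would minimize $J(x)=|x|^2-8x_1+2x_2$ over $P$. It fails here, since $J(4,1)=-17<-16=J(u)$.

The nearest point problem of section 4 instead minimizes $J(x)+|z|^2$ subject to

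$$x\ge0,\qquad z_1-\tfrac12z_2-\tfrac12x_2-4\ge0,\qquad z_2-\tfrac12z_1+\tfrac12x_1+1\ge0.$$

The pair $x=z=u$ satisfies these constraints. The identity

$$J(x)+|z|^2=|x-u|^2+|z-u|^2+2x_2+8\left(z_1-\tfrac12z_2-\tfrac12x_2-4\right)$$

shows that it is the only minimizer, in agreement with the proof of Theorem 4.1.
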